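# Selective synchronization in heterogeneous multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a graph with $k>1$ basic bicomponents, linear scale-free protocols yield weak synchronization. This can leave $N$ agents on $N$ different trajectories, even when $k=2$. We show that the number of trajectories can be reduced to the unavoidable $k$. We consider continuous-time linear agents that are stabilizable, are detectable from a local measurement, and solve the regulator equations for a target model with imaginary-axis eigenvalues. For these agents we construct a scale-free, time-invariant, real-analytic protocol under which every bicomponent synchronizes with a single basic bicomponent, on every fixed graph and from every initial condition. The protocol uses one extra scalar channel, which is the minimum, and some of its internal states are unbounded. We prove that no analytic protocol that can reproduce the target trajectories avoids this. With bounded states, closed-loop order $n$, $p$ outputs and $\nu$ extra channels, it fails on a graph with at most $2n(p+\nu)+3$ basic bicomponents.

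## 1 Introduction

A scale-free protocol for a multi-agent system (MAS) is designed from the agent models alone; see for instance [7]. Its designer therefore cannot know whether the network has a directed spanning tree. Stoorvogel, Saberi and Liu [8] determined what linear scale-free protocols do when it has none. The relative output measurements tend to zero, which they call weak synchronization. Each of the $k$ basic bicomponents synchronizes, and every other agent approaches a convex combination of these $k$ trajectories. The coefficients depend only on the graph. Later adaptive designs for arbitrary graphs also aim at making the relative measurements small [9].

The conclusion of [8] describes this outcome as the best that the network permits. However, the coefficients vary from agent to agent, so even a strongly connected group can fall apart completely. The graph only prevents agreement between different basic bicomponents. One could hope for just $k$ groups, with each agent following one basic bicomponent. We call this *selective synchronization*. The difficulty is that an agent receives only a weighted sum of its neighbors' signals. It does not know the weights, or whether it belongs to a basic bicomponent.

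We fix a target model with imaginary-axis eigenvalues. To exclude trivial solutions, we require that an isolated agent can produce each of its trajectories. We obtain the following results.

- Suppose the agents are stabilizable, are detectable from a local measurement and solve the regulator equations. Then an analytic scale-free protocol with one extra scalar channel achieves selective synchronization, at any prescribed polynomial rate (Theorem 1). Linear protocols cannot do this, and neither can protocols without an extra channel (Lemma 2).
- An analytic protocol with bounded states tolerates only a limited number of basic bicomponents, at most proportional to its closed-loop order times the number of exchanged signals (Theorem 2). Such a protocol cannot achieve scale-free selective synchronization.
- A variant of our protocol with growing messages rejects all bounded noise on the extra channel. If the messages obey a uniform bound, arbitrarily small noise can defeat selection (Theorem 3).

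The clusters of linear consensus are described in [2, 6]. The closest positive results come from distributed computing. Biely, Robinson and Schmid [1] obtain at most $k$ decision values in networks with at most $k$ root components, using identifiers and messages that contain whole graphs. Charron-Bost and Moran [3] treat anonymous agents on rooted networks, using ever longer time windows. In both works, messages from different neighbors arrive separately. Max-consensus from superposed signals is studied in [5], and exponential encoding is used in [12] to approximate a maximum. These two works concern constant values on connected networks. Here the graph and its weights are arbitrary, the agents must agree on trajectories, and there are no identifiers, common clock or prescribed initial states.

## 2 Communication network and graph

The network is a fixed directed graph on $\{1,\dots,N\}$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. There is an edge from $j$ to $i$ if $a_{ij}>0$. The Laplacian is defined by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. A node *reaches* itself and every node to which it has a directed path.

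A *bicomponent* is a maximal strongly connected set of nodes. It is *basic* if no edge enters it from outside. We denote the basic bicomponents by $\mathcal B_1,\dots,\mathcal B_k$. Every node is reached by at least one of them, and $k=1$ exactly when there is a directed spanning tree. Listing the remaining nodes first gives

$$
L=\begin{pmatrix}L_0&L_{01}&\cdots&L_{0k}\\ &L_1&&\\ &&\ddots&\\ &&&L_k\end{pmatrix}.
$$

We use the following standard facts [2, 8].

- The matrix $-L_0$ is Hurwitz.
- For $c\ge1$ there is a positive vector $\pi^c$ with $(\pi^c)^TL_c=0$ and $(\pi^c)^T\mathbf 1=1$. The restriction of $-L_c$ to $\ker(\pi^c)^T$ is Hurwitz.
- The entries $\beta_{i,c}$ of $-L_0^{-1}L_{0c}\mathbf 1$ are nonnegative, and $\beta_{i,c}>0$ if $\mathcal B_c$ reaches $i$.

A *star* consists of a center and a number of leaves. Its only edges run from each leaf to the center, and their weights add up to one. The leaves are its basic bicomponents.

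## 3 Selective synchronization of MAS

Consider agents

$$
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^p,\qquad y_{i,m}=C_{i,m}x_i, \tag{1}
$$

where $y_{i,m}$ is a local measurement. As in [8], the network supplies

$$
\zeta_i=\sum_j a_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_j a_{ij}(\eta_i-\eta_j). \tag{2}
$$

The message $\eta_i\in\mathbb R^\nu$ is produced by the protocol, and $\nu$ is the number of extra channels. We allow protocols

$$
\dot\xi_i=f_i(\xi_i,\zeta_i,\hat\zeta_i,y_{i,m}),\quad u_i=g_i(\xi_i,\zeta_i,\hat\zeta_i,y_{i,m}),\quad \eta_i=h_i(\xi_i,y_{i,m}), \tag{3}
$$

with locally Lipschitz maps between Euclidean spaces. The protocol is *analytic* if these maps are real analytic. An agent is *isolated* if it has no incoming edges.

Fix an observable target model $(R,S)$, where $S\in\mathbb R^{d\times d}$, $d\ge1$, has all its eigenvalues on the imaginary axis. The functions $Re^{St}v$ are the *target trajectories*. No nonzero target trajectory tends to zero. A protocol *preserves the target* if each target trajectory is the output of the isolated agent for some initial condition.

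**Definition 1 (Selective synchronization).** The MAS achieves selective synchronization if, for each initial condition, the solution exists for all $t\ge0$ and there are target trajectories $y_s^1,\dots,y_s^k$ with the following property. Every bicomponent $\mathcal C$ is reached by some $\mathcal B_c$ such that $y_i-y_s^c\to0$ for all $i\in\mathcal C$.

**Definition 2 (Scale-free selective synchronization).** A family of protocols achieves scale-free selective synchronization if each protocol depends only on its agent's model and the target, and Definition 1 holds for every graph and every assignment of models to its nodes. Models may be repeated.

For $k=1$, selective synchronization gives output synchronization: $y_i-y_j\to0$ for all $i,j$. In general, we call the equivalence classes of the relation $y_i-y_j\to0$ *clusters*. Selective synchronization gives at most $k$ clusters. The next two lemmas show that this number is optimal and that several classes of protocols are far from it.

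**Lemma 1.** *Consider identical agents with a protocol that preserves the target. On every graph, some initial condition places $\mathcal B_1,\dots,\mathcal B_k$ in $k$ different clusters.*

*Proof.* Take a nonzero target trajectory $\bar y$. Start all agents of $\mathcal B_c$ in one state from which the isolated agent produces $c\bar y$. Their signals (2) remain zero, so they all produce $c\bar y$. ∎

**Lemma 2.** *Consider identical agents with a protocol that preserves the target and achieves output synchronization on all graphs with a directed spanning tree. Assume one of the following:*

1. *the protocol is linear;*
2. *$\nu=0$;*
3. *the protocol does not use $y_{i,m}$, and the agent has a free output response that does not tend to zero.*

*Then for each $N\ge3$ there is a graph with $N$ nodes and $k=2$ on which some initial condition gives $N$ clusters.*

*Proof.* We claim that an isolated agent can transmit signals $(y^0,\eta^0)$ and $(y^1,\eta^1)$ with $y^1-y^0\not\to0$, as well as all their convex combinations. In the first two cases, take $y^0=0$ and let $y^1$ be a nonzero target trajectory. In the third case, fix $\xi(0)$ and vary $x(0)$, which affects neither $u$ nor $\eta$.

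Let two isolated agents transmit these two signals. Connect them to every other agent $i$ with weights $1-\beta_i$ and $\beta_i$, where the $\beta_i\in(0,1)$ are distinct. Agent $i$ receives exactly what it would receive from one isolated neighbor transmitting the convex combination. Hence $y_i-(1-\beta_i)y^0-\beta_iy^1\to0$. ∎

## 4 A scale-free protocol for selective synchronization with one extra channel

**Assumption 1.** For each model, $(A_i,B_i)$ is stabilizable, $(C_{i,m},A_i)$ is detectable, and there are matrices $\Pi_i,\Gamma_i$ with $A_i\Pi_i+B_i\Gamma_i=\Pi_iS$ and $C_i\Pi_i=R$.

Choose an integer $\kappa\ge1$ and a sign $\varepsilon\in\{-1,1\}$, common to all agents. Put

$$
M=2d+3,\qquad \alpha=\frac{d+1}{M},\qquad r=\kappa+d,\qquad
\Psi(\tau,q)=\frac{\tau^{1+\alpha}}{1+\alpha}+\sum_{l=1}^d q_l\tau^{l/M}.
$$

The protocol has three parts. The first generates the message:

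$$
\dot\tau_i=1,\qquad \dot q_i=0,\qquad
\dot\sigma_i=\varepsilon\,\partial_\tau\Psi(\tau_i,q_i)-e^{-\sigma_i}\hat\zeta_i,\qquad \eta_i=e^{\sigma_i}. \tag{4}
$$

Here $q_i\in\mathbb R^d$, $\sigma_i\in\mathbb R$ and $\tau_i>0$. We use $\log\tau_i$ as the state variable, so that the state space is Euclidean.

The second part decodes $\sigma_i$. Let $\Lambda=\operatorname{diag}(l/M)$, where $l=-rM,\dots,d+1$. The pair $(\mathbf 1^T,\Lambda)$ is observable, so there is a vector $G$ for which $\Lambda-G\mathbf 1^T+rI$ is Hurwitz. Set

$$
\begin{aligned}
\tau_i\dot\chi_i&=\Lambda\chi_i+G\Big(\varepsilon\sigma_i-\frac{\tau_i^{1+\alpha}}{1+\alpha}-\mathbf 1^T\chi_i\Big),\\
b_{i,l}&=\tau_i^{-l/M}\chi_{i,l},\qquad
v_i=e^{S(\tau_i+b_{i,d+1})}(b_{i,1},\dots,b_{i,d})^T.
\end{aligned} \tag{5}
$$

The third part is the usual regulator for a locally generated reference, as in [11]. With $A_i+B_iF_i$ and $A_i-K_iC_{i,m}$ Hurwitz, it reads

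$$
\dot{\hat x}_i=A_i\hat x_i+B_iu_i+K_i(y_{i,m}-C_{i,m}\hat x_i),\qquad
u_i=F_i(\hat x_i-\Pi_iv_i)+\Gamma_iv_i. \tag{6}
$$

The idea is that the rates $\partial_\tau\Psi$ of agents with different parameters differ by terms that tend to zero but are not integrable. Because they tend to zero, even a weak incoming link eventually overrides the parameters of a non-basic bicomponent. Because they are not integrable, one parameter value eventually dominates each weighted sum, whatever the weights.

To describe the outcome, let $\theta_i=\tau_i(0)$ and $\gamma_i=(q_i,\theta_i)\in\mathbb R^{d+1}$. Define

$$
\gamma^c=(q^c,\theta^c)=\sum_{j\in\mathcal B_c}\pi^c_j\gamma_j .
$$

Order $\mathbb R^{d+1}$ lexicographically, starting from the last coordinate. Among the $\mathcal B_c$ that reach $i$, let $c(i)$ index the one with the largest $\varepsilon\gamma^c$. In case of a tie, take the smallest index.

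**Theorem 1.** *Under Assumption 1, the protocols (4)–(6) are analytic, have $\nu=1$, preserve the target and achieve scale-free selective synchronization. For every graph and every initial condition,*

$$
y_i(t)=Re^{S(t+\theta^{c(i)})}q^{c(i)}+O(t^{-\kappa}), \tag{7}
$$

*where the constant depends on the network and the initial condition. If $e^{St}$ is bounded, then so are $x_i$ and $u_i$. If $\varepsilon=-1$, then $\eta_i\to0$ and $\hat\zeta_i\to0$.*

The proof uses asymptotic series in the manner of [10]. For $\rho\ge0$, let $\mathcal P_\rho$ consist of the continuous functions, defined for large $t$, that equal a polynomial in $t^{-1/M}$ plus $O(t^{-\rho})$. Put $\mathcal P=\bigcap_\rho\mathcal P_\rho$. For vectors and matrices, membership is entrywise. We write $O(t^{-\infty})$ for a term that is $O(t^{-\rho})$ for every $\rho$.

Each $\mathcal P_\rho$ is an algebra. By Taylor's formula, $\mathcal P$ is closed under time shifts, under exponentials, and under logarithms of functions with a positive limit. If $\dot f\in\mathcal P$ and $\dot f=O(t^{-1-1/M})$, termwise integration gives $f\in\mathcal P$.

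**Lemma 3.** *Let $z$ be a bounded solution of $\dot z=Hz+b(t)+Q(t,z)$, with $H$ Hurwitz and $b\in\mathcal P$. Let $Q$ be polynomial in $z$, with coefficients that lie in $\mathcal P$ and are $O(t^{\alpha-1})$. Then $z\in\mathcal P$ and $z(\infty)=-H^{-1}b(\infty)$. If $b=0$, then $z=O(t^{\alpha-1})$.*

*Proof.* A Hurwitz system with input $O(t^{-\rho})$ has state $O(t^{-\rho})$. This gives the last claim and, after subtracting a constant, the limit.

Suppose $\dot z=Hz+f_0+O(t^{-\rho})$, with $f_0$ a polynomial in $t^{-1/M}$. For an integer $U\ge\rho$, put

$$
z_0=-\sum_{u=0}^U H^{-u-1}f_0^{(u)}.
$$

This is again such a polynomial, and $\dot z_0=Hz_0+f_0+O(t^{-\rho})$. Hence $z-z_0=O(t^{-\rho})$. An input in $\mathcal P_\rho$ therefore produces a state in $\mathcal P_\rho$.

Boundedness gives $z\in\mathcal P_0$. If $z\in\mathcal P_\rho$, then $b+Q(t,z)\in\mathcal P_{\rho+1/2}$ because $\alpha<1/2$. So $z\in\mathcal P_{\rho+1/2}$, and induction completes the proof. ∎

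For $\gamma\in\mathbb R^{d+1}$ with coordinates $\gamma(l)$, write

$$
\Phi_\gamma(t)=\frac{t^{1+\alpha}}{1+\alpha}+\sum_{l=1}^{d+1}\gamma(l)\,t^{l/M}.
$$

**Lemma 4.** *Suppose that, for large $t$, a positive vector $\eta$ satisfies*

$$
\dot\eta=(D(t)-L)\eta, \tag{8}
$$

*where $D$ is continuous and diagonal, with $D_{jj}=\varepsilon\,\partial_\tau\Psi(t+\theta_j,q_j)+O(t^{-\infty})$. Then $\log\eta_i-\varepsilon\Phi_{\gamma^{c(i)}}\in\mathcal P$ for every $i$.*

*Proof.* The binomial series gives

$$
D_{jj}-\varepsilon\dot\Phi_{\gamma_j}\in\mathcal P,\qquad D_{jj}-\varepsilon\dot\Phi_{\gamma_j}=O(t^{\alpha-2}). \tag{9}
$$

We first consider a basic bicomponent $\mathcal B_c$ and write $\pi=\pi^c$. Let $f$ be the restriction of $e^{-\varepsilon\Phi_{\gamma^c}}\eta$ to $\mathcal B_c$. Then $\dot f=(E-L_c)f$, where $E$ is diagonal with $E_{jj}=D_{jj}-\varepsilon\dot\Phi_{\gamma^c}$. By (9), $E\in\mathcal P$ and $E=O(t^{\alpha-1})$. Since $\Phi_\gamma$ is affine in $\gamma$, the definition of $\gamma^c$ also gives $\pi^TE\mathbf 1=O(t^{\alpha-2})$.

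Put $\mu=\pi^Tf>0$ and $z=f/\mu-\mathbf 1$. Then $\pi^Tz=0$, and $z$ is bounded because $0<f_j/\mu\le1/\pi_j$. We have

$$
\frac{\dot\mu}{\mu}=\pi^TE(\mathbf 1+z),\qquad
\dot z=-L_cz+E(\mathbf 1+z)-\big(\pi^TE(\mathbf 1+z)\big)(\mathbf 1+z).
$$

Lemma 3, applied on $\ker\pi^T$, gives $z\in\mathcal P$ and $z=O(t^{\alpha-1})$. Hence $\dot\mu/\mu$ lies in $\mathcal P$ and is $O(t^{2\alpha-2})=O(t^{-1-1/M})$. It follows that $\log\mu\in\mathcal P$. Thus $f\in\mathcal P$, and $f(\infty)=\mu_c\mathbf 1$ for some $\mu_c>0$. This proves the claim on $\mathcal B_c$.

Next let $i$ lie outside the basic bicomponents, and write $\gamma^*=\gamma^{c(i)}$. Nodes that do not reach $i$ do not influence those that do, so we may delete them. Now put $f=e^{-\varepsilon\Phi_{\gamma^*}}\eta$, with blocks $f^0$ and $f^c$ corresponding to $L_0$ and $L_c$.

If $\gamma^c=\gamma^*$, then $f^c\in\mathcal P$ with limit $\mu_c\mathbf 1$. Otherwise, the choice of $\gamma^*$ gives $\varepsilon(\Phi_{\gamma^c}-\Phi_{\gamma^*})\le-\delta t^{1/M}$ for some $\delta>0$ and all large $t$. In that case $f^c=O(t^{-\infty})$. The remaining block satisfies

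$$
\dot f^0=-L_0f^0-\sum_cL_{0c}f^c+E_0f^0,
$$

with $E_0\in\mathcal P$ and $E_0=O(t^{\alpha-1})$. It is bounded, since $-L_0$ is Hurwitz and $E_0\to0$. Lemma 3 now gives $f^0\in\mathcal P$ and

$$
f_i(\infty)=\sum_{c:\ \gamma^c=\gamma^*}\beta_{i,c}\,\mu_c>0 .
$$

Therefore $\log f_i\in\mathcal P$. ∎

*Proof of Theorem 1.* In terms of $\eta$, the equations (4) take the linear form (8). The off-diagonal coefficients are nonnegative, so $\eta$ remains positive and $\sigma_i$ exists for all $t\ge0$. Given $\sigma_i$, the equations for $\chi_i$ and then for $(x_i,\hat x_i)$ are linear with continuous inputs. Hence all solutions exist for $t\ge0$.

Fix $i$, and write $(q^*,\theta^*)=\gamma^{c(i)}$ and $\tau=\tau_i$. Substituting $t=\tau-\theta_i$ in Lemma 4 gives

$$
\varepsilon\sigma_i-\frac{\tau^{1+\alpha}}{1+\alpha}=\sum_{l=-rM}^{d+1}b^*_l\tau^{l/M}+O(\tau^{-r}),
$$

where $b^*_l=q^*_l$ for $1\le l\le d$ and $b^*_{d+1}=\theta^*-\theta_i$.

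Let $e$ have entries $\chi_{i,l}-b_l^*\tau^{l/M}$. By (5),

$$
\tau\dot e=(\Lambda-G\mathbf 1^T)e+O(\tau^{-r}).
$$

In the time variable $\log\tau$, the vector $\tau^re$ solves a Hurwitz system with bounded input. So $e=O(\tau^{-r})$, and $b_{i,l}=b^*_l+O(t^{-r})$ for $l\ge1$. In particular, $\tau_i+b_{i,d+1}=t+\theta^*+O(t^{-r})$. Since $e^{St}=O(t^{d-1})$, we obtain

$$
v_i-v^*=O(t^{-\kappa}),\qquad\text{where } v^*(t)=e^{S(t+\theta^*)}q^*.
$$

The observer error $\hat x_i-x_i$ decays exponentially. The vector $\tilde x_i=x_i-\Pi_iv^*$ satisfies

$$
\dot{\tilde x}_i=(A_i+B_iF_i)\tilde x_i+B_iF_i(\hat x_i-x_i)+B_i(\Gamma_i-F_i\Pi_i)(v_i-v^*).
$$

Thus $\tilde x_i=O(t^{-\kappa})$, which proves (7) and the claim on $x_i$ and $u_i$. Agents in one bicomponent are reached by the same basic bicomponents, so they have the same $c(i)$. This gives selective synchronization. For $\varepsilon=-1$, Lemma 4 shows that $\eta_i\to0$.

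Finally, take an isolated agent and $v\in\mathbb R^d$. Choose

$$
\tau(0)=1,\qquad q=e^{-S}v,\qquad \sigma(0)=\varepsilon\Psi(1,q),\qquad x(0)=\hat x(0)=\Pi v.
$$

Let $\chi_l(0)=q_l$ for $1\le l\le d$, and $\chi_l(0)=0$ otherwise. All the errors above then vanish identically, so $y=Re^{St}v$. Hence the target is preserved. ∎

## 5 A lower bound for analytic protocols with bounded states

The states $\tau_i$ and $\sigma_i$ in (4) are unbounded. We now show that an analytic design cannot do without unbounded states. It suffices to consider one agent model.

**Definition 3 (Bounded states).** A protocol has bounded states if the following hold for the agent in closed loop with it.

- Every bounded target trajectory is the output of a bounded solution of the isolated agent.
- On every star, the state of the center is bounded whenever the states of the leaves are bounded.

The bounds may depend on the star and on the initial conditions. The messages may be periodic or chaotic, and no rate of convergence is assumed.

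**Theorem 2.** *Consider identical agents with an analytic protocol that has bounded states and $\nu$ extra channels. Let $n$ be the combined order of one agent and its protocol. Then selective synchronization fails on some star with at most*

$$
k^*=2n(p+\nu)+3
$$

*leaves. In particular, no analytic protocol with bounded states achieves scale-free selective synchronization.*

The proof finds a state from which the center follows one leaf exactly. At a generic such state, this behavior is unaffected by changes of the weights that preserve the received signal and its first $n-1$ derivatives at one instant. With enough leaves, such a change can remove the selected leaf. Step 2 below uses Gale duality [13], and Step 4 adapts the zero dynamics algorithm [4].

*Proof.* Write the closed loop of one agent as

$$
\dot z=F(z,(\zeta,\hat\zeta)),\qquad (y,\eta)=h(z),\qquad z\in\mathbb R^n,
$$

with $F$ and $h$ analytic. Denote the output by $y(z)$. Suppose that selective synchronization holds on every star with at most $k^*$ leaves.

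*Step 1: exact tracking.* Take $v\ne0$ such that $e^{St}v$ is bounded. Then $v$ is a sum of eigenvectors of $S$, so $e^{St}v$ is also bounded away from zero. For $l=1,\dots,k^*$, choose a bounded isolated solution with output $lRe^{St}v$.

The $\omega$-limit set of the joint solution is nonempty, compact and invariant. By Birkhoff's recurrence theorem, it contains a point that belongs to its own $\omega$-limit set. Starting there, we obtain bounded isolated solutions $z_l$, defined for all $t\in\mathbb R$, and times $t_u\to\infty$ with $z_l(t_u)\to z_l(0)$ for all $l$. Their outputs are $l\bar y$ for some nonzero target trajectory $\bar y$.

Put $s_l=h(z_l)$. If these solutions are the leaves of a star with weights $a_l$, the center obeys

$$
\dot z=F\big(z,h(z)-s_a(t)\big),\qquad s_a=\sum_la_ls_l . \tag{10}
$$

Take any solution $z$ of (10). It is bounded, and $y(z)-j\bar y\to0$ for some leaf $j$. Pass to a subsequence along which $z(t_u)$ converges. By continuous dependence on initial conditions, the shifted solutions $z(t_u+\cdot)$ converge to a solution $\bar z_a$ of (10), and

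$$
y(\bar z_a(t))=j(a)\,\bar y(t)\qquad\text{for all }t\ge0, \tag{11}
$$

where $j(a)=j$.

*Step 2: weights from which any leaf can be removed.* Let

$$
J_l(t)=\big(1,s_l(t),\dot s_l(t),\dots,s_l^{(n-1)}(t)\big)\in\mathbb R^{n(p+\nu)+1}.
$$

Choose an open interval $T\subset(0,\infty)$ on which every subfamily $(J_l)_{l\in I}$ has constant rank, denoted $\operatorname{rk}I$. By the choice of $k^*$, the full index set satisfies $|I|>2\operatorname{rk}I$. Fix a minimal nonempty set $I$ with this property. Then $|I|\ge3$. Deleting two elements of $I$ does not lower its rank, since otherwise the smaller set would have the same property.

Let $\mathcal N(t)=\{\delta\in\mathbb R^I:\sum_l\delta_lJ_l(t)=0\}$. By the preceding observation, any two coordinates of a vector in $\mathcal N(t)$ can be prescribed freely. Hence the orthogonal projections $b_l(t)$ of the unit vectors onto $\mathcal N(t)$ are pairwise linearly independent. They are continuous on $T$.

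Let $\mathbb A=\{a\in\mathbb R^I:\sum_la_l=1\}$. For $a\in\mathbb A$ and $j\in I$, define

$$
a^{[j]}(t)=a-a_j\frac{b_j(t)}{\|b_j(t)\|^2},
\qquad\text{so that}\qquad
a^{[j]}_l=a_l-a_j\frac{\langle b_l,b_j\rangle}{\|b_j\|^2}.
$$

Then $a^{[j]}-a\in\mathcal N(t)$, $a^{[j]}\in\mathbb A$ and $a^{[j]}_j=0$. If the $a_l$ are proportional to $\|b_l(t)\|$, the strict Cauchy–Schwarz inequality gives

$$
a^{[j]}_l(t)>0\qquad\text{for all distinct }j,l\in I. \tag{12}
$$

After shrinking $T$, we find a nonempty open set $W\subset\mathbb A$ of positive weight vectors such that (12) holds on $T\times W$.

*Step 3: choice of a generic point.* We consider analytic functions of $(t,z,a)\in\mathbb R\times\mathbb R^n\times\mathbb A$, and write $z=(z^1,\dots,z^n)$. Let

$$
\mathcal L=\partial_t+F\big(z,h(z)-s_a(t)\big)\cdot\partial_z,\qquad \varphi^j=y(z)-j\bar y(t).
$$

Let $\mathcal O_0$ be the smallest ring that contains $1$ and the components of all $\varphi^j$, and is closed under the derivatives $\partial/\partial z^\mu$. Let $\mathcal O_{u+1}$ be the smallest ring that contains $\mathcal O_u$ and $\mathcal L\mathcal O_u$ and is closed under these derivatives. These rings are countable. By induction, elements of $\mathcal O_u$ depend on $a$ only through $s_a(t),\dots,s_a^{(u-1)}(t)$.

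For a tuple $g=(g_1,\dots,g_\rho)$ in $\mathcal O_{n+1}$, possibly empty, put

$$
\mathcal M_g=\{g=0,\ \operatorname{rank}\partial_zg=\rho\}.
$$

This is an analytic manifold. Local coordinates on it are given by $(t,a)$ and $n-\rho$ of the $z^\mu$. Its *fibers* are the subsets on which $(t,a)$ is constant.

Call $(t,a)$ *exceptional* if there are such a tuple $g$, a function $f\in\mathcal O_{n+1}$ and a point of $\mathcal M_g$ above $(t,a)$ with the following property: near this point, $f$ vanishes identically on the fiber but not on $\mathcal M_g$.

The exceptional pairs form a null set. Indeed, cover $\mathcal M_g$ by countably many connected charts of the kind just described. In each chart, the analytic function $f$ either vanishes identically or has a zero set of measure zero. In the second case, Fubini's theorem shows that the pairs $(t,a)$ for which $f$ vanishes on an open part of the fiber form a null set. There are only countably many choices of $g$ and $f$.

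Choose $a_0\in W$ such that $(t,a_0)$ is non-exceptional for almost all $t\in T$. Along $\bar z_{a_0}$, each element of $\mathcal O_{n+1}$ is analytic in $t$, so it vanishes identically or at countably many times. We can therefore choose $t_0\in T$ such that, with $z_0=\bar z_{a_0}(t_0)$ and $P=(t_0,z_0,a_0)$:

- the pair $(t_0,a_0)$ is not exceptional;
- every $f\in\mathcal O_{n+1}$ with $f(P)=0$ vanishes along $\bar z_{a_0}$, and hence $\mathcal Lf(P)=0$.

*Step 4: an invariant manifold.* Let $\mathcal I_u=\{f\in\mathcal O_u:f(P)=0\}$, and let $\rho_u$ be the dimension of the span of $\{\partial_zf(P):f\in\mathcal I_u\}$. Since $0\le\rho_0\le\dots\le\rho_{n+1}\le n$, there is $u\le n$ with $\rho_u=\rho_{u+1}=:\rho$.

Choose $g_1,\dots,g_\rho\in\mathcal I_u$ with independent $z$-gradients at $P$. After renumbering coordinates,

$$
\Delta=\det\frac{\partial(g_1,\dots,g_\rho)}{\partial(z^1,\dots,z^\rho)}
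$$

is nonzero at $P$, where $\Delta=1$ if $\rho=0$. For $\mu>\rho$, define

$$
X_\mu f=\det\frac{\partial(g_1,\dots,g_\rho,f)}{\partial(z^1,\dots,z^\rho,z^\mu)}.
$$

Because $\rho_{u+1}=\rho$, each $X_\mu$ maps $\mathcal I_{u+1}$ into itself. Moreover, $X_\mu$ is a vector field tangent to the fibers of $\mathcal M_g$. In the fiber coordinates $z^{\rho+1},\dots,z^n$, it equals $\Delta\,\partial/\partial z^\mu$.

For $f\in\mathcal I_{u+1}$, all iterated derivatives along the $X_\mu$ therefore vanish at $P$. By induction on the order, the Taylor series of $f$ on the fiber is zero. So $f$ vanishes on the fiber near $P$. Since $(t_0,a_0)$ is not exceptional, $f$ vanishes on $\mathcal M_g$ near $P$.

By Step 3, this applies to $\mathcal Lg_1,\dots,\mathcal Lg_\rho$. Hence $\mathcal L$ is tangent to $\mathcal M_g$ near $P$. By (11), it also applies to the components of $\varphi^j$, where $j=j(a_0)$. Consequently, on one neighborhood of $P$ in $\mathcal M_g$,

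$$
\mathcal L^i\varphi^j=0\qquad\text{for all }i\ge0. \tag{13}
$$

*Step 5: removing the selected leaf.* Put $a(\lambda)=a_0+\lambda\big(a_0^{[j]}(t_0)-a_0\big)$. By Step 2, the derivatives of $s_{a(\lambda)}$ at $t_0$ of orders $0,\dots,n-1$ do not depend on $\lambda$. Since the entries of $g$ lie in $\mathcal O_n$, we have $(t_0,z_0,a(\lambda))\in\mathcal M_g$.

By (13), $\mathcal L^i\varphi^j(t_0,z_0,a(\lambda))=0$ for all $i$ and all small $\lambda$. These expressions are analytic in $\lambda\in\mathbb R$, so they also vanish at $\lambda=1$.

By (12), the weights $a(1)$ define a star with leaves $I\setminus\{j\}$. Start it at time $t_0$, with the leaves in the states $z_l(t_0)$ and the center in $z_0$. The output of the center minus $j\bar y$ is analytic in $t$, and all its derivatives vanish at $t_0$. The center therefore produces $j\bar y$ for all later times. But the leaves produce $l\bar y$ with $l\ne j$, and $\bar y\not\to0$. This contradicts selective synchronization. ∎

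## 6 Selective synchronization with noise on the extra channel

For $\varepsilon=-1$, protocol (4) divides by a message that tends to zero, so it relies on an exact channel. We now suppose that agent $i$ receives $\hat\zeta_i+w_i$, with $w_i$ bounded and continuous. We take $\varepsilon=1$ and replace the equation for $\sigma_i$ by the locally Lipschitz equation

$$
\dot\sigma_i=\partial_\tau\Psi(\tau_i,q_i)+\max\big\{-e^{-\sigma_i}(\hat\zeta_i+w_i),\,-\log(1+\tau_i)\big\}. \tag{14}
$$

**Theorem 3.**

1. *Under Assumption 1, the protocol modified by (14) satisfies (7) for every graph, every initial condition and all bounded continuous noise.*
2. *Consider identical agents with any protocol (3) that achieves scale-free selective synchronization without noise. Suppose that, for some $b$, every target trajectory is produced by an isolated agent with $\limsup_{t\to\infty}\|\eta\|\le b$. Let $\delta>0$, and let $\bar y$ be a nonzero target trajectory. Then there are a star, an initial condition and a noise with $\limsup_{t\to\infty}\|w\|\le\delta$ for which the output of the center differs asymptotically from that of each leaf by a nonzero integer multiple of $\bar y$.*

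*Proof.* For the first part, (14) gives $\dot\sigma_i\ge\partial_\tau\Psi-\log(1+\tau_i)$. For an agent with the largest $\sigma_i$ we have $\hat\zeta_i\ge0$, and so $\dot\sigma_i\le\partial_\tau\Psi+e^{-\sigma_i}|w_i|$. Together these bounds exclude finite escape.

The lower bound also gives $\sigma_i\ge t$ for large $t$. The first argument of the maximum is then at least $-\sum_ja_{ij}-e^{-t}|w_i|$, so it eventually exceeds the second. From that time on, (8) holds with $D_{ii}=\partial_\tau\Psi-w_i/\eta_i$, where $w_i/\eta_i=O(e^{-t})$. Lemma 4 and the derivation of (7) apply unchanged.

For the second part, take an integer $k\ge\max\{1,2b/\delta\}$. Choose isolated solutions with outputs $l\bar y$ and messages $\eta_l$ as in the hypothesis, for $l=0,\dots,k+1$. On the star with leaves $1,\dots,k$ and weights $1/k$, the center approaches some $j\bar y$.

Delete leaf $j$ and move its weight in equal halves to $j-1$ and $j+1$, adding leaf $0$ or $k+1$ if necessary. Along the same trajectory of the center, $\zeta$ is unchanged. The signal $\hat\zeta$ changes by

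$$
\frac1k\Big(\eta_j-\frac{\eta_{j-1}+\eta_{j+1}}2\Big).
$$

Let $w$ cancel this change. Then $\limsup\|w\|\le2b/k\le\delta$, and the center still approaches $j\bar y$. ∎

## 7 Example

We take the target model of the continuous-time example in [8]. It has eigenvalues $0$ and $\pm\mathrm i$, so $d=3$, $M=9$ and $\alpha=4/9$. Consider $N\ge4$ agents satisfying Assumption 1, placed on a line. Agents $1$ and $N$ are isolated. Every other agent receives from its two neighbors with weight one. Thus $k=2$, and the interior agents form one bicomponent.

Suppose the end agents approach different trajectories $y_s^1$ and $y_s^2$. Under weak synchronization,

$$
y_i-\frac{N-i}{N-1}\,y_s^1-\frac{i-1}{N-1}\,y_s^2\to0,
$$

so no two agents synchronize.

Now use (4)–(6) with $\varepsilon=-1$, and suppose for instance that $\theta_1<\theta_N$. By (7), agents $1,\dots,N-1$ all approach $y_s^1=Re^{S(t+\theta_1)}q_1$, whatever the initial states of the interior agents. There are two clusters.

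The disagreement is concentrated on one link, since $\zeta_{N-1}-(y_s^1-y_s^2)\to0$. Selective synchronization thus gives up the requirement $\zeta_i\to0$ at the boundaries between clusters. The example also shows that linearity is needed in [8, Theorem 2], by which scale-free output synchronization implies scale-free weak synchronization.

## 8 Conclusion

The convex combinations found in [8] are forced for linear scale-free protocols, but the network itself does not force them. Under Assumption 1, one extra scalar channel lowers the worst-case number of clusters from $N$ to the optimal value $k$ and keeps every bicomponent together. For analytic protocols, this improvement requires unbounded internal states.

Our construction is an existence result. It converges at a polynomial rate, and its messages decay or grow faster than exponentially. We do not know whether a non-analytic protocol can achieve scale-free selective synchronization with bounded states, or whether the order bound in Theorem 2 can be matched when $k$ is known.
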